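# Adaptive Masks for Optimal Convergence in Sparse Stochastic Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic zeroth-order (SZO) methods pay for the missing gradient with a factor of the dimension $n$ in the number of function evaluations. Ohta et al. proposed to replace $n$ by the size $s$ of a sparsity mask, but their argument controls only the part of the gradient inside the mask. We present an SZO method that makes the gradient $\epsilon$-small on all masks of size $s$ simultaneously. For smooth nonconvex objectives, without any sparsity assumption, it needs $O(s\epsilon^{-3}(\log(1/\epsilon)+\log\log n))$ evaluations. We prove that in high dimension every randomized algorithm needs $\Omega(s\epsilon^{-3}\log(1/\epsilon))$ evaluations, even if function values are exact. The two bounds also agree in the smoothness constant, the initial gap and the noise level. If the expected objective has approximately sparse gradients, the upper bound extends to the full gradient.

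## 1 Introduction

Zeroth-order methods are used when a model can be evaluated but its gradient is unavailable or too costly, as in black-box attacks and memory-limited fine-tuning. Their cost grows with the number $n$ of parameters, so it is common to work on a sparse mask of parameters. The main theorem of Ohta et al. [16] states that masks of average size $\hat n$, however they are chosen, give $\mathbb E\|\nabla f\|^2\le\epsilon^2$ after $O(\hat nL/\epsilon^2)$ iterations for every $L$-smooth objective.

In this generality the statement is false, because nothing forces the gradient outside the mask to decrease (Section 3). For a mask fixed in advance, the bound does hold for the masked gradient. The goal of this paper is to replace that one mask by *every* mask of size $s$, still without a sparsity assumption, and to determine what this costs.

Let $\Delta$ be the initial gap, $\sigma^2$ the variance of the stochastic gradient, and $\Gamma=\max\{\sigma,\sqrt{L\Delta}\}$. We show that for small $\epsilon$ the optimal number of evaluations is

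$$\Theta\Big(s\,\frac{L\Delta\,\Gamma}{\epsilon^3}\,\log\frac{\Gamma}{\epsilon}\Big)$$

in all dimensions $s^2(\Gamma/\epsilon)^{17}\le n\le s\,e^{\Gamma/\epsilon}$. The upper bound holds in every dimension once $\log\log(4n/s)$ is added to the logarithm. The algorithm makes $O(L\Delta/\epsilon^2)$ updates, each of which changes at most $s$ parameters.

If the $s$ largest gradient entries carry a fraction $\rho$ of the squared norm, the same theorem bounds the full gradient. The table compares evaluation counts for fixed $L,\Delta,\sigma$. The factor $\Lambda$ is logarithmic in $1/\epsilon$ (in $1/(\rho\epsilon)$ for the last two rows) and doubly logarithmic in $n/s$.

| Guarantee | Noise | Earlier bound | This paper |
|---|---|---|---|
| all masks, no sparsity | $\sigma=0$ | $n\epsilon^{-2}$ [14] | $\min\{\sqrt{sn}\,\epsilon^{-2},\,s\epsilon^{-3}\}\,\Lambda$ |
| all masks, no sparsity | $\sigma>0$ | $n\epsilon^{-3}$ [9] | $s\epsilon^{-3}\Lambda$ |
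| full gradient, sparse | $\sigma=0$ | $c(\rho)\rho^{-2}s\epsilon^{-2}\log\log(n/s)$ [18] | $\rho^{-3/2}s\epsilon^{-2}\Lambda$ |
| full gradient, sparse | $\sigma>0$ | $(s\log n)^2\epsilon^{-4}$ for $\rho=1$ [4] | $\rho^{-3/2}s\epsilon^{-3}\Lambda$ |

## 2 Related Work

Gaussian perturbations find stationary points with $O(n\epsilon^{-2})$ exact evaluations [14] or $O(n\epsilon^{-4})$ stochastic ones [10]. Variance reduction improves the latter to $O(n\epsilon^{-3})$ [9]. Recent lower bounds show that the factor $n$ is unavoidable for the full gradient [21,22]. In particular, [21] prove $\Omega(nL\Delta/\epsilon^2)$ for exact values in high dimension. A nearly dimension-free result must therefore change either the function class or the stationarity measure.

Most work changes the class. Balasubramanian and Ghadimi [4] assume exactly sparse gradients, work in $\ell_1/\ell_\infty$ geometry, and use two evaluations per sample. ZORO [5] applies compressed sensing to compressible gradients. The closest work is GraCe [18], from which we take the condition with parameter $\rho$. It treats noiseless objectives and uses $O(L\Delta/(\rho\epsilon)^2)$ iterations of $c(\rho)s\log\log(n/s)$ evaluations each. For $\sigma=0$ and constant $\rho$ we match this bound. We improve its dependence on $\rho$ and extend it to stochastic objectives. A recent analysis of fixed masks likewise depends on the gradient energy that the mask retains [20]. Shao et al. [19] combine mirror descent, Rademacher perturbations and variance reduction, and report logarithmic dependence on $n$ under assumptions adapted to a non-Euclidean geometry. We know of no earlier matching bounds for stationarity on all masks.

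Our algorithm builds on several known ideas:

- Updating the largest gradient entries is the Gauss–Southwell rule [15].
- The search in Lemma 1 is due to Indyk, Price and Woodruff [11].
- Hashing coordinates, scoring buckets with a sketch [8] and searching the best buckets follows [12,13]. We add a step that handles a vector available only through random samples.
- Estimating gradient differences follows [9], and arranging them in a binary tree follows [2,3].

The lower bound uses a chain in the style of [6] and a smoothed progress indicator as in [1]. It hides a sparse vector in Gaussian noise as in [17], and its logarithm has the same origin as the one in adaptive support recovery [7]. Charging an estimation cost to each stage of a chain is also the strategy of [21].

## 3 Masked Stationarity in SZO Optimization for Nonconvex Objectives

We minimize $f(w)=\mathbb E_x[F(w,x)]$ over $w\in\mathbb R^n$. With $L,\Delta>0$, $\sigma\ge0$ and the Euclidean norm $\|\cdot\|$, we assume:

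- **(A1)** Every $F(\cdot,x)$ has an $L$-Lipschitz gradient.
- **(A2)** For all $w$, $\mathbb E_x\nabla F(w,x)=\nabla f(w)$ and $\mathbb E_x\|\nabla F(w,x)-\nabla f(w)\|^2\le\sigma^2$.
- **(A3)** $f(w^{(0)})-\inf f\le\Delta$.

An algorithm may draw independent inputs $x$ and evaluate $F(w,x)$ at any $w$ for any input drawn so far. It learns about $F$ and the inputs only through these values. Its cost is the number of evaluations.

Let $m\in\{0,1\}^n$ be a mask, let $\odot$ be the componentwise product, and put $\bar u=m\odot u$ with $u\sim\mathcal N(0,I)$. Then

$$\mathbb E[\langle\nabla f(w),\bar u\rangle\bar u]=m\odot\nabla f(w).$$

The proof of Lemma 3 in [16] uses $\nabla f(w)$ on the right-hand side, and this affects the conclusion. Take $F(w,x)=\frac12\|w\|^2$ on $\mathbb R^2$ and $w^{(0)}=(1,1)$, and freeze the second coordinate after $t_0$ iterations. With the learning rate $h\le1/16$ of [16], we get $\mathbb E w_2^{(T)}=(1-h)^{t_0}$. Hence $\mathbb E\|\nabla f(w^{(T)})\|^2\ge(15/16)^{2t_0}$ for all $T\ge t_0$ and all smoothing parameters.

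To control all masks at once, we use the *masked norm*

$$\|v\|_{(s)}:=\max\Big\{\|m\odot v\| : m\in\{0,1\}^n,\ \textstyle\sum_i m_i=s\Big\},\qquad 1\le s\le n.$$

It satisfies

$$\sqrt{s/n}\,\|v\|\le\|v\|_{(s)}\le\min\{\|v\|,\ \sqrt s\,\|v\|_\infty\}.\tag{1}$$

Throughout, $\rho\in[s/n,1]$ is a number such that

$$\|\nabla f(w)\|_{(s)}^2\ge\rho\,\|\nabla f(w)\|^2\quad\text{for all }w.\tag{2}$$

By (1), the choice $\rho=s/n$ is valid for every objective. Larger values express approximate sparsity of $\nabla f$. The gradients of the individual functions $F(\cdot,x)$ may be dense in either case.

## 4 Convergence Analysis for Adaptive Masks

We first state the results. The procedures are specified in Section 5, and all proofs are in the appendix. Constants hidden by $O(\cdot)$ are absolute.

A *measurement* of $z\in\mathbb R^n$ in a direction $u\in[-1,1]^n$ returns $\langle z,u\rangle$ with an error of at most $\tau$. The error may depend on the direction and on the past. By (A1), the quotient

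$$\frac{F(w+\mu u,x)-F(w,x)}{\mu}\tag{3}$$

measures $\nabla F(w,x)$ with error at most $L\mu n/2$. Two such quotients measure a gradient difference with error at most $L\mu n$.

The first lemma is a version of the search of [11] that tolerates these errors. It finds a dominant coordinate by shrinking a mask. We write $z_B$ for the restriction of $z$ to a set $B$.

**Lemma 1.** *Let $K\ge64$, $i\in B\subseteq[n]$, $|B|\le1+n/s$ and $z_i\neq0$. Suppose that $\|z_{B\setminus\{i\}}\|\le K^{-6}|z_i|$ and $\tau\le(Kn)^{-6}|z_i|$. Then* Locate$(z,B)$ *returns $i$ with probability at least $1-1/K$. On any input it makes $O(\ln\ln(4n/s))$ measurements.*

The next lemma estimates the mean of a random vector in the masked norm. Up to a constant, it attains the usual error bound for the average of $K$ fully observed samples, with about $s$ measurements per sample.

**Lemma 2.** *Let $K\ge64$, let $Z^1,\dots,Z^K$ be independent copies of a square-integrable $Z\in\mathbb R^n$, and let $\tau\le\epsilon(Kn)^{-7}$ with $\epsilon>0$. Then* Recover *makes $O(sK(\ln K+\ln\ln(4n/s)))$ measurements, and its output $\hat v$ satisfies*

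$$\mathbb E\|\hat v-\mathbb EZ\|_{(s)}^2\le\frac{35^2}{K}\big(\mathbb E\|Z\|^2+\epsilon^2\big).$$

Applying Lemma 2 to every gradient would be too expensive. Algorithm 1 does so once every $q$ iterations and otherwise applies it to gradient differences, which are short. For a random sequence $(a_t)$, write

$$[a_t]:=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E a_t^2\Big)^{1/2}.$$

For the iterates $w^{(t)}$ and gradient estimates $g^{(t)}$ of the algorithm, put

$$\mathcal E=\big[\|g^{(t)}-\nabla f(w^{(t)})\|_{(s)}\big],\qquad \mathcal D=\big[\|g^{(t)}\|_{(s)}\big],\qquad \mathcal G=\big[\|\nabla f(w^{(t)})\|\big].$$

**Lemma 3.** *Under (A1) and (A2), these quantities are finite and*

$$20\,\mathcal E\le\mathcal D+\epsilon+\frac{\mathcal G+\sigma}{q}.$$

The full gradient thus enters in the same way as sampling noise. It can be bounded either by (2) or by the initial gap, which gives the main result.

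**Theorem 1.** *Assume (A1)–(A3), let $\rho$ satisfy (2), and let $\epsilon>0$. Run Algorithm 1 with $T=\lceil32L\Delta/\epsilon^2\rceil$ and with the smallest power of two $q$ such that*

$$q\ge\max\Big\{\frac\sigma\epsilon,\ \min\{\rho^{-1/2},\sqrt T\}\Big\}.$$

*Then the output $\hat w$ satisfies*

$$\mathbb E\|\nabla f(\hat w)\|_{(s)}^2\le\epsilon^2 .$$

*Every run uses $O(sq(T+q)\Lambda)$ evaluations, where $\Lambda=\ln(2q)+\ln\ln(4n/s)$.*

Taking $\rho=s/n$ gives parts (a) and (b) below. Running the algorithm with accuracy $\sqrt\rho\,\epsilon$ gives part (c).

**Corollary 1.** *Assume (A1)–(A3) and $\epsilon^2\le L\Delta$, and let $\Gamma=\max\{\sigma,\sqrt{L\Delta}\}$.*

*(a) If $\epsilon\le L\Delta/\Gamma$, then $\mathbb E\|\nabla f(\hat w)\|_{(s)}^2\le\epsilon^2$ is attained at cost*

$$O\Big(s\,\frac{L\Delta\Gamma}{\epsilon^3}\Big(\ln\frac{2\Gamma}\epsilon+\ln\ln\frac{4n}s\Big)\Big).$$

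*(b) If $\sigma=0$, the cost is also $O(\sqrt{sn}\,L\Delta\,\epsilon^{-2}\Lambda)$.*

*(c) Under (2), the full gradient bound $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ is attained with $q=O(\rho^{-1/2}(1+\sigma/\epsilon))$ at cost*

$$O\Big(s\Big(\frac{L\Delta(\epsilon+\sigma)}{\rho^{3/2}\epsilon^3}+\frac{\sigma^2}{\rho\epsilon^2}\Big)\Lambda\Big).$$

## 5 Algorithms for Adaptive Masks

All random choices are fresh and independent, and ties are broken by index.

### 5.1 Masking strategies

**Locate$(z,B)$.** Put $\xi_0=K$ and $\xi_{t+1}=\xi_t^{7/6}$. Start with the mask $B$. Run the following round for $t=0,1,\dots$, up to and including the first $t$ with $\xi_t\ge Kn/s$.

1. Let $D=\lceil\xi_t^4\rceil$. Give each coordinate $l$ of the mask a uniform sign $u_l$ and a uniform label $\lambda_l\in\{0,1/D,\dots,(D-1)/D\}$. Set $u_l=\lambda_l=0$ outside the mask.
2. Measure $z$ in the directions $\lambda\odot u$ and $u$. Round the first result divided by the second to the nearest multiple of $1/D$.
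3. Keep the coordinates with this label.

If exactly one coordinate remains, return it. Otherwise, or after a division by zero, return nothing.

**Recover$(Z^1,\dots,Z^K)$.** Let $N=sK^{16}$, and let $R$ be the smallest odd integer with $2^R\ge K^{18}$.

1. *Hash.* Assign each coordinate $i$ to a uniform bucket among $B_1,\dots,B_N$ and give it a uniform sign $\varsigma_i$. Define $S\in\mathbb R^{N\times n}$ by $(Sv)_b=\sum_{i\in B_b}\varsigma_iv_i$.
2. *Score.* Draw $j\in[K]$ and $u\in\{\pm1\}^N$ uniformly, measure $Z^j$ in the direction $S^\top u$, and multiply $u$ by the result. Average $4sK$ such vectors. Let $\tilde y\in\mathbb R^N$ be the coordinatewise median of $R$ such averages.
3. *Find witnesses.* Visit the $sK$ buckets with the largest $|\tilde y_b|$ in decreasing order. For bucket $b$, measure $Z^1,\dots,Z^K$ in random order in the direction $S^\top e_b$, until a result has absolute value at least $|\tilde y_b|/5$. The sample that gives this result, if there is one, is the *witness* of $b$. Stop this step after at most $\lceil sK(2+\ln K)\rceil$ measurements in total.
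4. *Locate.* For each bucket $b$ with a witness, run Locate on the witness and $B_b$. If it returns $i$, set $\hat v_i=\varsigma_i\tilde y_b$. All other entries of $\hat v$ are zero.

Step 3 is needed because a coordinate with a large mean may vanish in most samples. Step 2 uses dense perturbations, while steps 3 and 4 use masked ones.

### 5.2 Sparse updates with freezing

**Algorithm 1.** The input is $w^{(0)},s,L,\epsilon,T$ and $q=2^J$. Set

$$K_j=\lceil2^{26}\,4^j\,2^{(J-j)/2}\rceil\quad(0\le j\le J),\qquad \mu=\frac{\epsilon}{Ln(K_Jn)^7}.$$

All measurements use (3), and every call of Recover draws new inputs $x$. For $t=0,\dots,T-1$:

1. If $q$ divides $t$, let $g^{(t)}$ be the output of Recover on $K_J$ samples of $\nabla F(w^{(t)},x)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Let $g^{(t)}$ be $g^{(t')}$ plus the output of Recover on $K_j$ samples of $\nabla F(w^{(t)},x)-\nabla F(w^{(t')},x)$.
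3. Let the mask $m^{(t)}$ select the $s$ entries of $g^{(t)}$ of largest absolute value. Update
$$w^{(t+1)}=w^{(t)}-\frac1{2L}\,m^{(t)}\odot g^{(t)}.$$

Return $\hat w$ chosen uniformly from $w^{(0)},\dots,w^{(T-1)}$.

Parameters outside the mask are frozen as in [16]. Their partial derivatives are still tracked, so they can return to the mask later.

## 6 Lower Bound for Masked Stationarity

We now show that Corollary 1(a) cannot be improved in high dimension, whatever perturbations an algorithm uses.

### 6.1 Hard objectives

The hard objective is a chain of blocks, each containing a hidden set of coordinates. Moving almost all hidden coordinates of one block activates the next block. In even blocks, the hidden set is covered by a dense gradient component of norm about $r$. Odd blocks require a move of length about $r$, which is long enough to switch on a new dense component without violating smoothness.

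Let $1\le M\le r$ be integers, with $r$ larger than a sufficiently large absolute constant. Put $a=\lfloor r^{1/3}\rfloor$ and $n'=s^2r^{16}$. Fix disjoint blocks $I_1,\dots,I_{2M}\subseteq[n]$ of size $n'$. Let $a_k=3$ for odd $k$ and $a_k=a$ for even $k$, and put $\ell_k=r/(a_k\sqrt s)$. Block $k$ has a hidden set $A_k\subset I_k$ of size $a_ks$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\phi(t)=\int_0^t\chi(|t'|/2)\,dt'$. Then $\phi$ is nondecreasing, $|\phi|\le4$, and $\phi(t)=t$ on $[-2,2]$. For $y\in\mathbb R^n$, define $\Psi_0=1$ and

$$u_k(y)=4r+\frac{\ell_k}{\sqrt s}\sum_{i\in A_k}\phi(y_i/\ell_k),\qquad 
\Psi_k(y)=\chi\Big(\frac1s\sum_{i\in A_k}\chi(y_i/\ell_k)\Big),\qquad 
P=\sum_{k=1}^{2M}\Psi_{k-1}u_k .$$

Let $U_k(y)=\{i\in I_k:|y_i|>\ell_k\}$. We say that $y$ *opens* block $k$ if $|A_k\setminus U_k(y)|<2s$. If it does not, then $\Psi_k(y)=0$.

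The dense components are $z=(z_1,\dots,z_M)$, with $z_j$ supported on $I_{2j}$. We call $z$ *tame* if $\|z_j\|\le2r$ and $\|z_j\|_\infty\le1/(r\sqrt s)$ for all $j$. Put

$$\zeta_j(y)=\langle z_j,y\rangle,\qquad 
\omega_j=\Psi_{2j-1}\,\chi\Big(\sum_{l=j+1}^M\Psi_{2l-1}^2\Big),\qquad 
G_z=\chi\big(\|\zeta\|^2/r^4\big)\,\langle\omega,\zeta\rangle .$$

Finally, with $h_z=19Mr-P+G_z$ and $\gamma(w)=\sqrt{1+\|w\|^2/r^8}$, let

$$H_z(w)=\gamma(w)\,h_z\big(w/\gamma(w)\big)+\frac12\sum_{i=1}^n\min\{w_i,0\}^2 .$$

We always write $y=w/\gamma(w)$, so that $\|y\|<r^4$. The outer factor $\gamma(w)$ keeps the gradient from vanishing at distant points.

**Lemma 4.** *There is an absolute constant $C_0\ge19$ such that, for all hidden sets and all tame $z$:*

1. *$\nabla H_z$ is $C_0$-Lipschitz, $\|\nabla H_z-\nabla H_0\|\le C_0r$, and $H_z-H_0$ is odd in $z$.*
2. *If $z=0$ or $M=r$, then $H_z(0)-\inf H_z\le19Mr$.*
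3. *If $y$ does not open block $2M$ and $\|\zeta(y)\|\le1$, then $\|\nabla H_z(w)\|_{(s)}\ge1/2$.*

### 6.2 Evaluation complexity

Opening an even block requires finding all but a fraction $2/a$ of its hidden set. The next lemma shows that this costs at least $Q_0:=\lfloor sr^2\ln(a)/1000\rfloor$ evaluations.

**Lemma 5.** *Fix $j$. Let $A_{2j}$ be uniformly random, and independently draw copies of $z_j\sim\mathcal N(0,(r^2/n')I)$ on $I_{2j}$. A procedure adaptively chooses $Q_0+1$ points $y$ of norm at most $r^4$. For each of the first $Q_0$ points, it selects a new or previously used copy and observes $\langle z_j,y\rangle-u_{2j}(y)$. Then the probability that one of its points opens block $2j$ is at most $1/100$.*

These costs add up along the chain.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\Gamma=\max\{\sigma,\sqrt{L\Delta}\}$, $0<\epsilon\le cL\Delta/\Gamma$ and $n\ge s^2(\Gamma/\epsilon)^{17}$. For every randomized algorithm that makes at most*

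$$c\,s\,\frac{L\Delta\Gamma}{\epsilon^3}\,\ln\frac\Gamma\epsilon$$

*evaluations, there is an objective satisfying (A1)–(A3) on which its output has $\|\nabla f(\hat w)\|_{(s)}\ge2\epsilon$ with probability at least $9/10$.*

For $n\le s\,e^{\Gamma/\epsilon}$, this matches Corollary 1(a) up to an absolute constant. The case $\sigma=0$ is included. Thus the rate $O(s\epsilon^{-2})$, which holds for one fixed mask, is unattainable for all masks at once.

## 7 Conclusion

The mask size can replace the dimension in nonconvex SZO optimization without any sparsity assumption, provided that stationarity is measured on masks. We determined the high-dimensional cost of this guarantee, including its logarithm, and obtained full gradient bounds under approximate sparsity.

The results are theoretical. The constants are large, the algorithm evaluates each input several times, and it returns a random iterate. We do not claim optimality for the bound of Corollary 1(b) in moderate dimension, or for the dependence on $\rho$ in Corollary 1(c).

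## Appendix

### A Notation

We write $[n]=\{1,\dots,n\}$ for a positive integer $n$, $t_+=\max\{t,0\}$, and $e_i$ for a standard basis vector. Matrix norms are operator norms. Symbols introduced inside a proof are local to it.

### B Proof for Lemma 1

We maintain the following invariant: at the start of round $t$, the mask contains $i$, and the entries of $z$ on the rest of the mask have norm at most $\xi_t^{-6}|z_i|$. It holds for $t=0$.

Write $\xi=\xi_t$. Since $\xi\le(Kn)^{7/6}$, we have $\tau\le\xi^{-5}|z_i|$. By Chebyshev's inequality, with probability at least $1-2\xi^{-2}$, the other coordinates contribute at most $\xi^{-5}|z_i|$ in absolute value to each of the two measurements. The ratio then differs from $\lambda_i$ by at most

$$\frac{4\xi^{-5}}{1-2\xi^{-5}}<\frac1{4\xi^4}\le\frac1{2D},$$

so the label $\lambda_i$ is selected. By Markov's inequality, with probability at least $1-\xi^{-2}$, the other coordinates with this label have squared norm at most

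$$\xi^2\cdot\xi^{-12}z_i^2/D\le\xi^{-14}z_i^2=\xi_{t+1}^{-12}z_i^2 .$$

This restores the invariant.

In the last round, another coordinate receives the label $\lambda_i$ with probability at most $(n/s)/D\le K^{-4}$. Since $\xi_{t+1}\ge2\xi_t$, the total failure probability is at most $4K^{-2}+K^{-4}\le1/K$. The bound on the number of rounds follows from $\ln\xi_t=(7/6)^t\ln K$. ∎

### C Proof for Lemma 2

The number of measurements follows from the definition of Recover and Lemma 1. For the error bound, condition on $Z^1,\dots,Z^K$ and put

$$v=\frac1K\sum_jZ^j,\qquad V^2=\frac1K\sum_j\|Z^j\|^2+\epsilon^2,\qquad V_i^2=\frac1K\sum_j(Z_i^j)^2+\frac{V^2}n,\qquad\theta_0=\frac V{\sqrt{sK}}.$$

Then $\|v\|\le V$, $\sum_iV_i^2\le2V^2$ and $\tau\le(Kn)^{-6}\theta_0/2$. Let $y=Sv$, and define the mass of bucket $b$ as $M_b=\|v_{B_b}\|^2+y_b^2$.

**Hashing.** The *leader* $i_b$ of a nonempty bucket is its coordinate with the largest $V_i$. Put $r_b^2=\sum_{i\in B_b\setminus\{i_b\}}V_i^2$. Call the bucket *clean* if

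$$r_b\le K^{-7}\theta_0\qquad\text{and}\qquad\big|(SZ^j)_b-\varsigma_{i_b}Z^j_{i_b}\big|\le\theta_0/2\ \text{ for all }j.\tag{4}$$

Empty buckets have zero mass and contribute nothing to $\hat v-v$.

Suppose that the bucket of coordinate $i$ violates the first condition. Then the sum of $V_l^2$ over its members $l\ne i$ exceeds $K^{-14}\theta_0^2$. This sum has mean at most $2V^2/N$, so the event has probability at most $2/K$. The event does not depend on the signs, and the mean of $y_b^2$ over the signs is $\|v_{B_b}\|^2$. Buckets violating the first condition therefore have expected total mass at most $4V^2/K$.

Now fix the buckets, and consider one that satisfies the first condition. By Chebyshev's inequality and a union bound over $j$, it violates the second with probability at most $4Kr_b^2/\theta_0^2\le K^{-2}$. Using $\mathbb Ey_b^4\le3\|v_{B_b}\|^4$ and Cauchy–Schwarz, its expected mass on this event is at most $2\|v_{B_b}\|^2/K$. Altogether,

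$$\mathbb E\sum_{b\text{ not clean}}M_b\le6V^2/K.\tag{5}$$

**Scoring.** Put

$$W_b^2=\frac1K\sum_j(SZ^j)_b^2,\qquad W^2=V^2+\sum_bW_b^2,\qquad\theta=\frac W{\sqrt{sK}}\ge\theta_0 .$$

We have $\mathbb EW^2\le2V^2$ and $\sum_bM_b\le W^2$. From now on, condition also on $S$.

Without measurement errors, coordinate $b$ of a single vector in step 2 has mean $y_b$ and second moment at most $W^2$. For $\lambda\ge1$, an average thus deviates from $y_b$ by more than $\lambda\theta$ with probability at most $1/(4\lambda^2)$. The median does so with probability at most $2^R(4\lambda^2)^{-R/2}=\lambda^{-R}$. Measurement errors move the median by at most $\tau\le\theta$, so

$$\Pr\big(|\tilde y_b-y_b|>(\lambda+1)\theta\big)\le\lambda^{-R}.$$

Call $b$ *bad* if $|\tilde y_b-y_b|>3\theta$. Each bucket is bad with probability at most $K^{-18}$, and more than $s$ buckets are bad with probability at most $K^{-2}$. Moreover,

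$$\mathbb E\big(|\tilde y_b-y_b|-3\theta\big)_+^2\le\theta^2\int_2^\infty2(\lambda-2)\lambda^{-R}\,d\lambda\le2^{-R}\theta^2 .$$

It follows that

$$\mathbb E\big[\|\tilde y-y\|_{(s)}^2\mid S\big]\le18s\theta^2+2N2^{-R}\theta^2\le19s\theta^2.\tag{6}$$

**Witnesses.** Call $b$ *prominent* if $|\tilde y_b|>6\theta$. Let $\mathcal P$ be the set of prominent buckets that are not bad. For $b\in\mathcal P$ we have $|y_b|\ge|\tilde y_b|/2>3\theta$. Hence $|\mathcal P|\le sK/9$.

Fix the outcome of step 2. For $b\in\mathcal P$, let $\pi_b$ be the fraction of indices $j$ with $|(SZ^j)_b|\ge|y_b|/2$. Cauchy–Schwarz gives $|y_b|\le|y_b|/2+W_b\sqrt{\pi_b}$, so $1/\pi_b\le4W_b^2/(9\theta^2)$. Each such index ends the scan of bucket $b$, because $|\tilde y_b|/4-\tau\ge|\tilde y_b|/5$.

Let $X_b\le K$ be the position of the first such index in the random order for $b$. The $X_b$ are independent, and $\sum_{b\in\mathcal P}\mathbb EX_b\le\sum_{b\in\mathcal P}1/\pi_b\le4sK/9$. Since $e^t\le1+2t$ on $[0,1]$, Markov's inequality for $\exp(\sum_b X_b/K)$ gives

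$$\Pr\Big(\sum_{b\in\mathcal P}X_b>sK(1+\ln K)\Big)\le e^{8s/9-s(1+\ln K)}\le\frac1K .$$

If at most $s$ buckets are bad, then at most $sK$ are prominent. These are visited first, and the bad ones among them use at most $sK$ measurements. Hence, given $S$, all buckets in $\mathcal P$ obtain witnesses with probability at least $1-2/K$.

If $b\in\mathcal P$ is clean and has the witness $Z^j$, then (4) yields

$$|Z^j_{i_b}|\ge\frac{6\theta}5-\tau-\frac{\theta_0}2\ge\frac{\theta_0}2,\qquad 
\|Z^j_{B_b\setminus\{i_b\}}\|\le\sqrt K\,r_b\le K^{-6}\frac{\theta_0}2,\qquad 
|B_b|-1\le\frac{nr_b^2}{V^2}\le\frac ns .$$

So Lemma 1 applies to it.

**Total error.** Call a bucket *regular* if it is clean, is not bad, and either is not prominent or has its leader returned by Locate. Given $S$, a clean bucket is irregular with probability at most $K^{-18}+2/K+1/K\le4/K$. Averaging over $S$ and using (5),

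$$\mathbb E\sum_{b\text{ irregular}}M_b\le14V^2/K .$$

Let $v'$ be obtained from $\hat v$ by using $y_b$ in place of $\tilde y_b$ in step 4. Then $\|\hat v-v'\|_{(s)}\le\|\tilde y-y\|_{(s)}$. Since $s\theta^2=W^2/K$, inequality (6) gives $\mathbb E\|\hat v-v'\|_{(s)}^2\le38V^2/K$.

In a regular bucket, (4) gives $|y_b-\varsigma_{i_b}v_{i_b}|\le\theta/2$ and $|v_i|\le\theta$ for $i\ne i_b$. If the bucket is prominent, all its entries of $v'-v$ are at most $\theta$ in absolute value. If it is not, then $|y_b|\le9\theta$, and these entries are at most $19\theta$. In an irregular bucket, $\|(v'-v)_{B_b}\|^2\le2M_b$. Therefore

$$\mathbb E\|v'-v\|_{(s)}^2\le\frac{361\,\mathbb EW^2+28V^2}K\le\frac{750V^2}K .$$

Since $\sqrt{38}+\sqrt{750}<34$, we obtain $\mathbb E\|\hat v-v\|_{(s)}^2\le34^2V^2/K$.

Finally, average over the samples. We have $\mathbb EV^2=\mathbb E\|Z\|^2+\epsilon^2$ and $\mathbb E\|v-\mathbb EZ\|^2\le\mathbb E\|Z\|^2/K$. Minkowski's inequality completes the proof. ∎

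### D Proof for Lemma 3

By the choice of $\mu$, Lemma 2 applies to every call of Recover, conditionally on the past. Induction on $t$ shows that all second moments are finite.

Put $d_t=\|g^{(t)}\|_{(s)}$, with $d_t=0$ for $t<0$. Then $L\|w^{(t+1)}-w^{(t)}\|=d_t/2$. The map $[\cdot]$ satisfies the triangle inequality, and $[d_{t-l}]\le\mathcal D$ for $l\ge0$.

Let $t_j=2^j\lfloor t/2^j\rfloor$. The estimate $g^{(t)}$ is the sum of the outputs of Recover at time $t_J$ and at those times $t_j$, $j<J$, for which binary digit $j$ of $t$ is one. The vectors estimated by these calls telescope to $\nabla f(w^{(t)})$. Let $\eta_{t,j}$ be the masked norm of the error of the call at level $j$, or zero if there is none. Then $\mathcal E\le\sum_{j=0}^J[\eta_{t,j}]$.

For $j<J$, the sampled vector satisfies

$$\|Z\|\le L\|w^{(t_j)}-w^{(t_{j+1})}\|\le\frac12\sum_{l=1}^{2^{j+1}}d_{t-l}.$$

Lemma 2 thus gives $[\eta_{t,j}]\le35K_j^{-1/2}(2^j\mathcal D+\epsilon)$.

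For $j=J$, the conditional second moment of $Z$ is at most $\|\nabla f(w^{(t_J)})\|^2+\sigma^2$, and

$$\|\nabla f(w^{(t_J)})\|\le\|\nabla f(w^{(t)})\|+\frac12\sum_{l=1}^qd_{t-l}.$$

Hence $[\eta_{t,J}]\le35K_J^{-1/2}(q\mathcal D+\epsilon+\mathcal G+\sigma)$.

We have $\sqrt{K_j}\ge2^{13}\,2^j\,2^{(J-j)/4}$ and $\sum_{l\ge0}2^{-l/4}<7$. Summing over $j$ gives

$$\mathcal E\le\frac{245}{2^{13}}\Big(\mathcal D+\epsilon+\frac{\mathcal G+\sigma}q\Big),$$

and $245/2^{13}<1/20$. ∎

### E Proof for Theorem 1

Let $p^{(t)}=m^{(t)}\odot g^{(t)}$, $d_t=\|p^{(t)}\|=\|g^{(t)}\|_{(s)}$ and $\delta_t=\|g^{(t)}-\nabla f(w^{(t)})\|_{(s)}$. Since $p^{(t)}$ has at most $s$ nonzero entries,

$$\langle\nabla f(w^{(t)}),p^{(t)}\rangle\ge d_t^2-\delta_td_t\ge\tfrac12(d_t^2-\delta_t^2).$$

Smoothness of $f$ gives

$$f(w^{(t+1)})\le f(w^{(t)})-\frac{d_t^2}{8L}+\frac{\delta_t^2}{4L}.\tag{7}$$

Summing and taking expectations yields $\mathcal D^2\le8L\Delta/T+2\mathcal E^2$, so $\mathcal D\le\frac12\epsilon+\frac32\mathcal E$. Put $\mathcal H=[\|\nabla f(w^{(t)})\|_{(s)}]$. The triangle inequality, Lemma 3 and $\sigma/q\le\epsilon$ give

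$$\mathcal H\le\mathcal D+\mathcal E\le\tfrac12\epsilon+\tfrac52\mathcal E,\qquad \tfrac{37}2\,\mathcal E\le\tfrac52\epsilon+\mathcal G/q.\tag{8}$$

We bound $\mathcal G/q$ in the two cases allowed by the choice of $q$.

- If $q\ge\rho^{-1/2}$, then (2) gives $\mathcal G/q\le\mathcal H$.
- If $q\ge\sqrt T$, we use the standard inequality $\|\nabla f(w)\|^2\le2L(f(w)-\inf f)$. By (7), $\mathbb Ef(w^{(t)})-\inf f\le\Delta+T\mathcal E^2/(4L)$ for every $t<T$. Hence $\mathcal G^2\le2L\Delta+T\mathcal E^2/2$, and so $\mathcal G/q\le\epsilon/4+\mathcal E$.

In both cases $\mathcal G/q\le\frac12\epsilon+\frac52\mathcal E$. By (8), $16\mathcal E\le3\epsilon$ and therefore $\mathcal H\le31\epsilon/32$. Since $\mathbb E\|\nabla f(\hat w)\|_{(s)}^2=\mathcal H^2$, the accuracy claim follows.

There are $\lceil T/q\rceil$ calls at level $J$ and at most $T/2^j$ calls at each level $j<J$. A measurement uses at most four evaluations. By Lemma 2, the total cost is

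$$O\Big(s\Lambda\Big(\lceil T/q\rceil q^2+T\sum_{j<J}2^j2^{(J-j)/2}\Big)\Big)=O\big(sq(T+q)\Lambda\big).\qquad∎$$

### F Proof for Lemma 4

**The chain.** We have $0\le u_k\le8r$ and $0\le\Psi_k\le1$, so $0\le P\le16Mr$. Both $u_k$ and $\Psi_k$ are nondecreasing in every coordinate. The functions $\phi'$ and $\chi'$ have compact support, and direct differentiation gives

$$\|\nabla u_k\|\le\sqrt{a_k},\qquad\|\nabla^2u_k\|=O(a_k/r),\qquad|\langle y,\nabla u_k\rangle|=O(r),$$

$$\|\nabla\Psi_k\|=O(a_k^{3/2}/r),\qquad\|\nabla^2\Psi_k\|=O(a_k^3/r^2),\qquad|\langle y,\nabla\Psi_k\rangle|=O(a_k).$$

Since $a_k^3\le r$, each product $\Psi_{k-1}u_k$ has Hessian norm $O(1)$. Products whose indices have equal parity depend on disjoint blocks. Thus $\|\nabla^2P\|=O(1)$. We also have $|\langle y,\nabla P\rangle|=O(Mra)$.

**The dense term.** View $\omega$ as a function of $p=(\Psi_1,\Psi_3,\dots,\Psi_{2M-1})\in[0,1]^M$. Then $\omega_j=p_j\chi(\Sigma_j)$ with $\Sigma_j=\sum_{l>j}p_l^2$. If $\Sigma_j>2$, then $\omega_j$ vanishes near $p$. The other indices form a final segment of $[M]$, on which $\sum_j p_j^2\le3$. In particular, $\|\omega\|\le\sqrt3$.

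For $j$ in this segment, the first two derivatives of $\Sigma_j$ along a unit vector $d$ are at most $2\sqrt2$ in absolute value. The first two derivatives of $\omega_j$ along $d$ are therefore $O(p_j+|d_j|)$. Summing squares shows that the first two derivatives of the map $p\mapsto\omega$ are bounded independently of $M$.

The map $\xi\mapsto\chi(\|\xi\|^2)\xi$ on $\mathbb R^M$ has norm at most $\sqrt2$, has bounded first and second derivatives, and vanishes for $\|\xi\|\ge\sqrt2$. Consequently

$$G_z=r^2\,\Phi(p,\zeta/r^2),\qquad\Phi(p,\xi)=\langle\omega(p),\chi(\|\xi\|^2)\xi\rangle,$$

where $|\Phi|\le3$ and the first two derivatives of $\Phi$ are $O(1)$.

The components of $p$ and $\zeta/r^2$ depend on disjoint blocks of $y$. Each has gradient norm $O(1/r)$ and Hessian norm $O(1/r^2)$, because $a_k=3$ for odd $k$ and $z$ is tame. The chain rule gives

$$|G_z|\le3r^2,\qquad\|\nabla G_z\|=O(r),\qquad\|\nabla^2G_z\|=O(1),\qquad|\langle y,\nabla G_z\rangle|=O(r^2\sqrt M).$$

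For the last bound, we used $\langle y,\nabla p_j\rangle=O(1)$, $\langle y,\nabla\zeta_j\rangle=\zeta_j$, and $\|\zeta\|\le\sqrt2r^2$ on the support of $G_z$.

**Parts 1 and 2.** Put $\beta=h_z(y)-\langle y,\nabla h_z(y)\rangle$ and $\Pi=I-yy^\top/r^8$. The bounds above and $M\le r$ give $|\beta|=O(r^3)$. Also $\|\Pi\|\le1$. Since $\nabla\gamma=y/r^8$ and $\partial y/\partial w=\Pi/\gamma$,

$$\nabla_w\big(\gamma h_z(y)\big)=\nabla h_z(y)+\frac{\beta y}{r^8},\qquad 
\nabla_w^2\big(\gamma h_z(y)\big)=\frac1\gamma\Big(\Pi\,\nabla^2h_z(y)\,\Pi+\frac{\beta\,\Pi}{r^8}\Big).\tag{9}$$

This Hessian has norm $O(1)$, and the quadratic penalty in $H_z$ has a 1-Lipschitz gradient. The difference $H_z-H_0=\gamma G_z(y)$ is odd in $z$. Its gradient $\Pi\nabla G_z+G_zy/r^8$ has norm $O(r)$. This proves part 1.

If $z=0$ or $M=r$, then $h_z\ge0$ and hence $H_z\ge0$. Together with $H_z(0)\le19Mr$, this proves part 2.

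**Part 3.** Let $k$ be the first index for which at least $s$ coordinates $i\in A_k$ have $y_i<2\ell_k$. It exists because block $2M$ is not open. By minimality, $\Psi_{k-1}(y)=1$. For each of these coordinates, monotonicity gives $\partial_iP(y)\ge\phi'(y_i/\ell_k)/\sqrt s\ge0$.

If $y_i\ge-2\ell_k$, then $\phi'(y_i/\ell_k)=1$. Otherwise $w_i\le y_i<-1/\sqrt s$. In both cases,

$$-\partial_iP(y)+\min\{w_i,0\}\le-1/\sqrt s .$$

The chain and the penalty therefore contribute a vector of masked norm at least $1$ to $\nabla H_z(w)$.

Since $\|\zeta\|\le1$, the cutoff in $G_z$ equals one near $y$. By (9), the rest of $\nabla H_z(w)$ is

$$\sum_j\omega_jz_j+\sum_j\zeta_j\nabla\omega_j+\beta y/r^8 .$$

The first term has masked norm at most $1/r$, by tameness and (1). The second is $O(1/r)$, because the Jacobian of $y\mapsto\omega$ has norm $O(1/r)$. The third is $O(1/r)$ as well. For large $r$, their sum has masked norm at most $1/2$. ∎

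### G Proof for Lemma 5

We may assume that the procedure is deterministic. Write $A=A_{2j}$ and $\ell=\ell_{2j}$, and let $U$ be the union of the sets $U_{2j}(y)$ over all chosen points. Each of these sets has size at most $r^8/\ell^2\le sr^8$. For large $r$, we thus have $|U|\le n'/4$ and $|A|\le n'/2$. Let $p$ be the probability that $|A\setminus U|<2s$. It suffices to show that $p\le1/100$.

After drawing $A$, draw $i$ uniformly from $I_{2j}\setminus A$. Let $\mathbb P_0$ be the joint law of $A$, $i$ and the observations. Let $\mathbb P_1$ be this law when every copy of $z_j$ is shifted by $-e_i/\sqrt s$. Consider the event

$$E=\{|A\setminus U|<2s\ \text{ and }\ i\notin U\}.$$

Under $\mathbb P_0$, the index $i$ is uniform outside $A$, given $A$ and the observations. Hence $\mathbb P_0(E)\ge p/2$.

As long as $|y_i|\le\ell$, we have $\ell\phi(y_i/\ell)=y_i$. The shifted observation then equals the unshifted one computed with $A'=A\cup\{i\}$ in place of $A$. So $\mathbb P_1(E)$ equals the probability of $E$ in an unshifted run with $A'$. In that run, $i$ is uniform in $A'$, given $A'$ and the observations. The event $E$ requires $i\in A'\setminus U$ and $|A'\setminus U|\le2s$. Therefore $\mathbb P_1(E)\le2s/(as+1)\le2/a$.

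Given $A$, the term $u_{2j}(y)$ can be subtracted from each observation. Apply Lemma 6 below to the concatenated copies of $z_j$. Each orthonormalized direction $o^t$ is supported on one copy, so we regard it as a vector on $I_{2j}$. It is a function of $A$ and the earlier observations. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{n'}{2sr^2}\sum_{t=1}^{Q_0}\mathbb E_0(o_i^t)^2\le\frac{n'}{2sr^2}\cdot\frac{Q_0}{n'-as}\le\frac{\ln a}{1000}.$$

The first inequality again uses the conditional uniformity of $i$ under $\mathbb P_0$.

By data processing, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0(E)\ln(1/\mathbb P_1(E))-\ln2$. Hence

$$\frac p2\ln\frac a2\le\frac{\ln a}{1000}+\ln2,$$

which gives $p\le1/100$ for large $r$. ∎

### H Proof for Theorem 2

**Objectives.** Assume without loss of generality that $w^{(0)}=0$, and set

$$r=\Big\lfloor\frac\Gamma{4C_0\epsilon}\Big\rfloor,\qquad M=\Big\lfloor\frac{L\Delta}{4C_0\epsilon\Gamma}\Big\rfloor.$$

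Then $M\le r$, both are large if $c$ is small, and $2Mn'\le2s^2r^{17}\le n$. Draw the hidden sets uniformly and independently. Let $z$ have independent components $z_j\sim\mathcal N(0,(r^2/n')I)$ on $I_{2j}$, and replace $z$ by $0$ if it is not tame.

- If $\sigma\le\sqrt{L\Delta}$, then $M=r$. Draw a single $z$ and use $H_z$ for every input.
- If $\sigma>\sqrt{L\Delta}$, let each input be an independent copy of $z$, with sample function $H_z$. The law of $z$ is symmetric, so by Lemma 4 the expected objective is $H_0$.

In both cases, rescale to

$$F(w,x)=\frac{16C_0\epsilon^2}L\,H_z\Big(\frac{Lw}{4C_0\epsilon}\Big).$$

This multiplies gradients by $4\epsilon$. By Lemma 4, each $F(\cdot,x)$ is $L$-smooth, and the gap is at most $16C_0^2\epsilon^2Mr/L\le\Delta$. The gradient noise is zero in the first case and at most $4C_0\epsilon r\le\sigma$ in the second. So (A1)–(A3) hold.

We work with the unscaled functions from now on. Put $Q=\lfloor MQ_0/2\rfloor\le sr^4$. Consider an algorithm with fewer than $Q$ evaluations, fix its random seed, and count its output as one more query.

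**Simulation.** We run the algorithm against a simulated oracle with a counter $\kappa$, initially $1$. On a query $w$, the oracle first increases $\kappa$ by one if $\kappa\le2M$ and $y=w/\gamma(w)$ opens block $\kappa$. It then evaluates the formula for $H_z$ with three changes:

- $\Psi_k$ is replaced by $0$ for all $k\ge\kappa$.
- The cutoff $\chi(\|\zeta\|^2/r^4)$ is replaced by $1$.
- The Gaussian $z$ is used even if it is not tame.

Among the hidden objects, the answer involves only the $A_k$ with $k\le\kappa$ and the $z_j$ with $2j\le\kappa$. We bound the probabilities of four events in the simulated run.

*(E1) Some $z$ in use is not tame.* By Gaussian tail bounds, this has probability at most $QM(e^{-n'/2}+2n'e^{-sr^{12}/2})$. This tends to zero as $r\to\infty$, uniformly in $s$.

*(E2) Some query opens a block $k$ while the counter before that query is below $k$.* All queries made while the counter is below $k$ agree with those of a run whose counter is capped at $k-1$. That run is independent of $A_k$. A fixed $y$ opens block $k$ only if $|A_k\cap U_k(y)|>|A_k|/3$. Since $|U_k(y)|\le sr^8$, Markov's inequality bounds this probability by $3sr^8/n'$. A union bound gives

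$$\Pr(\mathrm{E2})\le6MQsr^8/n'\le6/r^3 .$$

*(E3) Some query has $\|\zeta(y)\|>1$ for the $z$ that it uses.* Fix $j$, and condition on all hidden sets and on all copies of the other components of $z$. The run then depends on the copies of $z_j$ only through the values $\zeta_j$. By Lemma 6, the largest $\zeta_j^2$ over the run has mean at most $Qr^8\cdot r^2/n'$. Summing over $j$ and applying Markov's inequality,

$$\Pr(\mathrm{E3})\le MQr^{10}/n'\le1/r .$$

*(E4) The counter reaches $2M+1$.* Call block $2j$ *fast* if the counter reaches $2j$ and leaves it within the next $Q_0$ queries. Condition on everything except $A_{2j}$ and the copies of $z_j$. This determines the run up to the query that moves the counter to $2j$, including the point of that query.

While $\kappa=2j$, we have $\omega_j=\Psi_{2j-1}$. The answers then depend on $A_{2j}$ and $z_j$ only through

$$\Psi_{2j-1}(y)\big(\langle z_j,y\rangle-u_{2j}(y)\big).$$

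Continuing with the counter held at $2j$ is therefore a procedure covered by Lemma 5, whose first point is the query just mentioned. It agrees with the simulated run up to the query at which the counter moves again. So each even block is fast with probability at most $1/100$.

On (E4), at least $M/2$ even blocks are fast, because $Q\le MQ_0/2$. Markov's inequality gives $\Pr(\mathrm{E4})\le1/50$.

**Conclusion.** For large $r$, with probability at least $9/10$ none of the four events occurs. In that case every $z$ in use is tame, the cutoff equals one at every query, and no query opens a block at or beyond the updated counter. All simulated answers are then correct, so the simulated and true runs coincide.

Moreover, the output does not open block $2M$, since this would imply (E2) or (E4). Apply part 3 of Lemma 4 to $H_z$ in the first case and to $H_0$ in the second. The masked gradient norm at the output is at least $1/2$, which is $2\epsilon$ after rescaling.

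Averaging over the seed and the random objective yields a fixed objective on which this happens with probability at least $9/10$. Finally,

$$Q=\Omega(sMr^2\ln r)=\Omega\Big(s\,\frac{L\Delta\Gamma}{\epsilon^3}\ln\frac\Gamma\epsilon\Big).\qquad∎$$

### I Miscellaneous

The following standard fact was used in Appendices G and H.

**Lemma 6.** *Let $z\sim\mathcal N(\bar z,\nu^2I)$. Let $b^1,\dots,b^Q$ be vectors, each a function of the earlier observations $\langle z,b^l\rangle$. Let $o^1,\dots,o^Q$ be their Gram–Schmidt orthonormalization, with $o^t=0$ if $b^t$ lies in the span of its predecessors. Then the observations and the values $\langle z,o^t\rangle$ determine each other. Given the past,*

$$\langle z,o^t\rangle\sim\mathcal N\big(\langle\bar z,o^t\rangle,\ \nu^2\|o^t\|^2\big).$$

*If $\bar z=0$ and $\|b^t\|\le B$ for all $t$, then $\mathbb E\max_t\langle z,b^t\rangle^2\le QB^2\nu^2$.*

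*Proof.* The first $t$ vectors of the two sequences span the same space, with coefficients determined by the past. This gives the first claim.

Orthogonal components of an isotropic Gaussian are independent. By induction, given the first $t-1$ observations, the projection of $z-\bar z$ onto the orthogonal complement of $o^1,\dots,o^{t-1}$ is a centered isotropic Gaussian with variance $\nu^2$ on that space. This gives the conditional law.

Finally, Cauchy–Schwarz gives $\langle z,b^t\rangle^2\le B^2\sum_{l=1}^Q\langle z,o^l\rangle^2$ for every $t$. Taking the maximum over $t$ and then expectations proves the last claim. ∎
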